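# How Long It Takes to Cooperate with Any Socially Intelligent Partner When Payoffs Are Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Loftin, Çelikok and Oliehoek ask whether one agent can learn to cooperate with every socially intelligent partner. We determine the worst-case time this takes in repeated $N\times N$ games with private payoffs, for a fixed constant error and partners whose regret is at most $T^{2/3}$. Suppose that each action that is ever a best response for the partner can be made best by a margin $\gamma$, where $2^{-N}\le\gamma\le2^{-13}$. The necessary and sufficient horizon is then
$$\exp\Big(\exp\big(\Theta(s\ln^2(eN/s))\big)\Big),\qquad s=\min\{N,\gamma^{-2}\}.$$
This is superexponential for constant margins, and doubly exponential once $\gamma\le N^{-1/2}$. The lower bound holds even if the partner is known to use fictitious play. Bounding the partner's regret on every time interval removes exactly one exponential. For the much smaller margin $e^{-N^3}$ we find the exact growth rate: the logarithm of the horizon is $(3\sqrt3/2)^N$, up to polynomial factors. The lower bounds apply to all agents. The agents attaining the upper bounds are not required to have low regret themselves.

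## 1 Introduction

A *socially intelligent* (SI) agent, in the model of Loftin, Çelikok and Oliehoek [1], has low regret against any opponent and cooperates with the agents of its own class. Their main open question is whether an outsider can learn to cooperate with all such agents. They observe that a class can hide its convention behind a secret code, so the outsider can rely only on its partner's regret guarantee.

If payoffs are public, that guarantee is easy to use. The outsider plays its half of an efficient equilibrium, and a no-regret partner earns its equilibrium payoff. We therefore study private payoffs, as in the follow-up work [2]. The closest earlier result is due to Brown, Schneider and Vodrahalli [3]. They simulate $Q$ best-response queries against a no-regret learner in time exponential in $Q$, and give games that require time exponential in the number of actions. Since $Q$ can itself be exponential [7], this leaves a gap of a full exponential.

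We close this gap, and show how the answer depends on the strength $\gamma$ of the incentives that the outsider can offer.

| Margin $\gamma$ | Necessary and sufficient horizon |
|---|---|
| a constant, at most $2^{-13}$ | $\exp(N^{\Theta(\ln N)})$ |
| $N^{-\alpha}$, for fixed $0<\alpha<1/2$ | $\exp(\exp(\Theta(N^{2\alpha}\ln^2N)))$ |
| between $2^{-N}$ and $N^{-1/2}$ | $\exp(\exp(\Theta(N)))$ |
| $e^{-N^3}$ | $\exp\big((3\sqrt3/2)^N N^{\pm O(1)}\big)$ |

These are worst-case bounds for constant error and partner regret $T^{2/3}$, with no regret constraint on the outsider. They hold under both notions of consistency in [1]. By comparison, agents who share a convention need only $N^4$ stages.

The lower bounds hide a mutually beneficial action near one of many mixed strategies. Each failed attempt to elicit this action makes it look worse in hindsight, so each attempt must be longer than the last by a fixed factor. The problem then becomes one of counting hiding places. Random sign vectors and discrepancy theory give matching counts for moderate margins. Cyclic polytopes and the upper bound theorem do so for small margins.

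## 2 Preliminaries

A type $\theta=(A,B)$ consists of payoff matrices in $[0,1]^{N\times N}$ for players 1 and 2, with $N\ge2$. At each of $T$ stages, the players simultaneously choose a row $a_t$ and a column $j_t$. Each knows $T$ and its own matrix, and observes the history $h_t$ of actions. We call player 1 the *outsider* and player 2 the *partner*.

Let $\Delta$ be the simplex of mixed strategies, and let $A_j,B_j$ be the $j$th columns of $A,B$. We write $x(S)$ for the mass that $x$ assigns to a set $S$ of rows. The *gap* of column $j$ at $x$ is $\max_l x\cdot B_l-x\cdot B_j$. A column with gap at most $\xi$ is a *$\xi$-response*. Column $j$ *wins by $\mu$* at $x$ if $x\cdot B_j\ge x\cdot B_l+\mu$ for all $l\ne j$.

For $0<\gamma\le1$, let $\Theta(N,\gamma)$ be the set of types in which every column that is a best response somewhere wins by $\gamma$ somewhere. This is a version of the inducibility gap of [9]. The *Stackelberg value*
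$$v^*=\max\{x\cdot A_j: j\text{ is a best response to }x\}$$
is at least the outsider's payoff in every Nash equilibrium.

Throughout, $c$ and $C$ are positive absolute constants that may change between uses, and $N_0$ is a sufficiently large absolute constant. We put
$$\beta=\frac{3\sqrt3}{2},\qquad s=\min\{N,\gamma^{-2}\},\qquad \Lambda=s\ln^2\frac{eN}{s}.$$
Considering $s\le\sqrt N$ and $s>\sqrt N$ separately shows that $\Lambda\ge c\ln^2N$.

## 3 Consistency and Compatibility

### 3.1 Consistent Partners

The *external regret* $R^{\rm ext}$ is the total payoff of the best fixed action in hindsight, minus the payoff received. The *stochastic regret* $R^{\rm sto}$ of [1] instead uses fictitious play as the benchmark. Fictitious play mixes uniformly over the best responses to the opponent's past empirical distribution. We also use *interval regret*, the largest external regret over any interval of stages. The *expected* version of a regret replaces the player's own actions by its mixed strategies.

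**Definition 1.** A strategy is *adversarially*, *stochastically* or *interval consistent* if the corresponding regret is at most $T^{2/3}$ with probability at least $1-1/T$. This must hold for every type and every behavioral strategy of the opponent.

The first two notions are those of [1], with $(\delta,\epsilon)=(1/T,T^{-1/3})$. It is shown there that $R^{\rm sto}\le R^{\rm ext}$, so adversarial consistency implies stochastic consistency.

### 3.2 Compatible Outsiders

A *Pareto optimal Nash equilibrium* (PONE) is a Nash equilibrium such that no other Nash equilibrium is strictly better for both players. Following [1], two strategies are *$(\delta,\epsilon,T)$-compatible* if, for every type, the following holds with probability at least $1-\delta$: for some PONE and at least one player, that player's average payoff is at least its PONE payoff minus $\epsilon$.

An agent specifies a strategy for each role. It is *SI* if both strategies are consistent and they are $(1/T,T^{-1/3},T)$-compatible with each other. We ask less of an outsider, and say that it *cooperates* with a partner if the two are $(1/8,1/16,T)$-compatible.

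**Definition 2.** The *zero-shot horizon* $H_{\rm adv}(N,\gamma)$ is the least $T_0$ such that, for every $T\ge T_0$, some outsider cooperates on $\Theta(N,\gamma)$ with every adversarially SI partner. The horizons $H_{\rm sto}$ and $H_{\rm int}$ are defined in the same way.

Thus $H_{\rm adv}\le H_{\rm sto}$. The next lemma (proved in Appendix A) combines the secret code of [1] with the exchange of types in [2]. Let $r=\sqrt{NT}$.

**Lemma 1.** *Let $N\ge N_0$, $T\ge N^4$ and $w\in\{1,2\}^4$. Let $L$ be a learning rule that uses only its own payoffs, and whose expected external regret is surely at most $3r+1$ on every initial segment. Then there is an adversarially SI agent, for all $N\times N$ types, that opens with the actions $w$ and thereafter follows $L$ unless its opponent also opened with $w$. If the bound for $L$ holds on every interval, the agent is interval SI.*

## 4 Hidden Opportunities for Cooperation

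Our hard games have $N-1$ columns whose incentives are known, and one hidden column.

**Definition 3.** A *hiding family* of size $M$ and scale $\kappa\in(0,1]$ consists of vectors $b_1,\dots,b_{N-1}\in[-4,4]^N$ and, for each $z\in[M]$, a vector $d_z\in[-3,3]^N$ and a set of rows $S_z$. With
$$f(x)=\max_{j<N}b_j\cdot x,\qquad \varphi_z(x)=f(x)-d_z\cdot x,$$
we require the following on $\Delta$.

1. $\varphi_z\ge0$, and $\varphi_z(x_z)=0$ for some $x_z$ supported on $S_z$.
2. $\varphi_z+\varphi_{z'}\ge3\kappa$ whenever $z\ne z'$.
3. If $\varphi_z(x)\le\kappa$, then $x(S_z)\ge15/16$.
4. Each row belongs to $S_z$ for at most $M/2$ indices $z$.
5. For each $z$ and $j<N$, either $b_j\cdot x<f(x)$ everywhere, or there is an $x$ with $\varphi_z(x)\ge2\kappa$ and $b_j\cdot x\ge b_l\cdot x+\kappa$ for all other $l<N$.

To define the type $\theta_z$, put $b_N=d_z+\kappa\mathbf1$ and
$$B(a,j)=\frac{4+b_j(a)}{128}+\frac{15}{16}\mathbf 1[a\in S_z],\qquad
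A(a,j)=\begin{cases}\dfrac{4-b_j(a)}{128},&j<N,\\[1ex] 1,&j=N.\end{cases}$$
Conditions 1 and 5 give $\theta_z\in\Theta(N,\kappa/128)$. The matrix $A$ does not depend on $z$. Neither do the differences between the first $N-1$ columns of $B$.

**Lemma 2.** *Let $N\ge N_0$. No outsider cooperates on $\{\theta_1,\dots,\theta_M\}$ with*

- *(a) every adversarially SI partner, if $T\ge N^4$ and $1+\log_2T\le M/16$;*
- *(b) every interval SI partner, if $T\ge N^4$ and $T^2\le M/16$;*
- *(c) fictitious play, if $1+16\kappa^{-1}\ln T\le M/16$.*

*Proof.* We first locate the PONE. The profile $(x_z,N)$ is a Nash equilibrium with payoffs
$$1\quad\text{and}\quad\frac{15}{16}+\frac{4+f(x_z)+\kappa}{128}.$$
Suppose that $(x,y)$ is an equilibrium with $y(N)<1$. Let $\bar b$ be the average of the $b_j$ under $y$ conditioned on $j<N$. The two best-response conditions give
$$f(x)=\bar b\cdot x\le\bar b\cdot x_z\le f(x_z).$$
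Both players are therefore strictly worse off than at $(x_z,N)$. Hence every PONE has the form $(x,N)$ with $\varphi_z(x)\le\kappa$. It pays the outsider $1$, and by condition 3 it pays the partner at least $(15/16)^2$.

Suppose that column $N$ is never played, and let $\bar x$ be the empirical distribution of rows. The average payoffs are then at most $1/16$ and $1/16+(15/16)\bar x(S_z)$. Such a history can meet the compatibility condition only if
$$\bar x(S_z)\ge\frac{15}{16}-\frac2{15}>\frac45.\tag{1}$$

**(a)** We use regret matching$^+$ [19]. It plays proportionally to a vector $W$, initially zero, and plays uniformly when $W=0$. It updates $W\leftarrow(W+\rho)^+$, where $\rho$ is the vector of expected regrets at the current stage. Since $W\cdot\rho=0$, we always have $\|W\|_2^2\le NT$. Each coordinate of $W$ dominates every suffix sum of the corresponding regrets. The expected regret on every interval is therefore at most $r$.

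Let $L$ run this rule on actions $1,\dots,N-1$ until its cumulative expected regret for action $N$ exceeds $2r$. It then restarts the rule on all actions. Its expected external regret is at most $3r+1$, so Lemma 1 applies.

Fix an outsider, and draw $w$ and $z$ independently and uniformly. Define the *null run* by letting the partner play $w$ and then run regret matching$^+$ on the first $N-1$ columns until the end. This run is independent of $z$. Number the stages after the opening from 1. On an interval $I$ with empirical row distribution $\bar x_I$, the expected regret for column $N$ in type $\theta_z$ is at most
$$r+\frac{|I|}{128}\big(\kappa-\varphi_z(\bar x_I)\big).\tag{2}$$

Say that $z$ is *triggered* at $t$ if the switching condition for $\theta_z$ is first met at stage $t$ of the null run. Then (2) gives $\varphi_z(\bar x_{[1,t]})<\kappa$. By condition 2, every other $z'$ has $\varphi_{z'}(\bar x_{[1,t]})>2\kappa$. If $z'$ is triggered at $t'\ge t$, applying (2) to $[1,t]$ and $(t,t']$ gives
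$$2r<2r+\frac{-\kappa t+\kappa(t'-t)}{128}.$$
Thus $t'>2t$. At most $1+\log_2T\le M/16$ indices are triggered.

The real run can be coupled to equal the null run unless the outsider opens with $w$ or $z$ is triggered. Each event has probability at most $1/16$. By condition 4 and Markov's inequality, the null run satisfies (1) with probability at most $5/8$. The average success probability is therefore at most $3/4$, and cooperation fails for some $w$ and $z$.

**(b)** Let $L$ switch as soon as its expected regret for action $N$ exceeds $2r$ on any interval. Its expected interval regret is at most $3r+1$. By (2) and condition 2, each of the at most $T^2$ intervals triggers at most one index. The rest of the argument is unchanged.

**(c)** Let the null run use fictitious play on the first $N-1$ columns. Say that $z$ is triggered at the first $t\ge1$ with $\varphi_z(\bar x_{[1,t]})\le\kappa$. At that stage, in every other type, column $N$ trails the best column by at least $\kappa t$, measured in the units of the $b_j$. This deficit changes by at most 8 per stage. Successive triggering times therefore have ratio at least $1+\kappa/8$, and there are at most $1+16\kappa^{-1}\ln T$ of them.

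The real run can be coupled to equal the null run unless $z$ is triggered or the partner's first action is $N$. The latter has probability $1/N\le1/16$. We conclude as in (a). $\square$

The following families are constructed in Appendix B.

**Lemma 3.**

- *(a) For every integer $1\le m\le N/1024$, there is a hiding family with $\kappa=1/(64\sqrt m)$ and $\ln M\ge c\,m\ln^2(N/m)$.*
- *(b) For $N\ge N_0$, there is a hiding family with $\kappa\ge\exp(-CN^2\ln N)$ and $M\ge c\beta^N/\sqrt N$.*

## 5 Universal Outsiders

A *commitment procedure* with precision $\xi\in(0,1]$ knows $A$ and makes at most $Q$ adaptive queries $x\in\Delta$. Each query is answered by an arbitrary $\xi$-response. For every type in $\Theta(N,\gamma)$, the procedure must output $(\hat x,j)$ such that $j$ wins by $\xi$ at $\hat x$ and $\hat x\cdot A_j\ge v^*-1/32$.

The next lemma (proved in Appendix C) adapts the query simulation of [3] to a fixed horizon and to stochastic consistency.

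**Lemma 4.** *If a deterministic commitment procedure with parameters $Q$ and $\xi$ exists, then*
$$\ln H_{\rm sto}\le C(Q+1)\ln(3N/\xi),\qquad H_{\rm int}\le\big(C(Q+1)N/\xi\big)^5.$$
*In both cases the outsider earns at least $v^*-1/16$ with probability at least $7/8$.*

It remains to bound the number of queries, which we do in Appendix D.

**Lemma 5.** *There is a deterministic commitment procedure with precision $\xi=c\gamma^2/N^5$ and*

- *(a) $Q\le CN^3\beta^N\ln(2N/\gamma)$.*

*If $\gamma\ge2^{-N}$, there is also one with the same precision and*

- *(b) $\ln Q\le C\Lambda$.*

## 6 The Zero-Shot Horizon

### 6.1 Dependence on the Margin

**Theorem 1.** *Let $N\ge N_0$ and $2^{-N}\le\gamma\le2^{-13}$. Then*
$$c\Lambda\le\ln\ln H_{\rm adv}\le\ln\ln H_{\rm sto}\le C\Lambda,\qquad c\Lambda\le\ln H_{\rm int}\le C\Lambda.$$
*Moreover, if $T\le\exp(\exp(c\Lambda))$, no outsider cooperates with fictitious play on $\Theta(N,\gamma)$.*

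*Proof.* The upper bounds follow from Lemmas 4 and 5(b), because $\ln N=O(\Lambda)$ and $\ln(1/\gamma)\le s\le\Lambda$.

For the lower bounds, apply Lemma 3(a) with $m=\lfloor2^{-26}s\rfloor\ge1$. Then $\kappa/128=2^{-13}/\sqrt m\ge\gamma$, so the hard types lie in $\Theta(N,\gamma)$. Also $\ln M\ge c\Lambda$. Since $\Lambda\ge c\ln^2N$, the size $M$ is superpolynomial in $N$, whereas $1/\kappa\le64\sqrt N$.

Lemma 2(a) therefore applies at $T=\lfloor2^{M/16-1}\rfloor$, and Lemma 2(b) at $T=\lfloor\sqrt M/4\rfloor$. Lemma 2(c) applies whenever $\ln T\le\sqrt M$. $\square$

### 6.2 The Exact Growth Rate for Small Margins

**Theorem 2.** *Let $N\ge N_0$ and $0<\gamma\le e^{-N^3}$. Then*
$$c\,\frac{\beta^N}{\sqrt N}\le\ln H_{\rm adv}\le\ln H_{\rm sto}\le CN^3\beta^N\ln^2\frac{2N}{\gamma}.$$
*In particular, for $\gamma=e^{-N^p}$ with fixed $p\ge3$, both horizons satisfy*
$$\ln\ln H=N\ln\frac{3\sqrt3}{2}+O_p(\ln N).$$

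*Proof.* The family of Lemma 3(b) has $\kappa/128\ge e^{-N^3}$ for large $N$. Lemma 2(a) gives the lower bound. Lemmas 4 and 5(a) give the upper bound. $\square$

Earning $v^*-1/16$ meets the compatibility condition, and our outsiders earn this much. Both theorems therefore also hold when the goal is to earn the Stackelberg value to within $1/16$, with probability $7/8$.

## 7 Discussion

The results separate three assumptions that one might make about a partner. For margins between $2^{-N}$ and $N^{-1/2}$, a shared convention gives cooperation in polynomial time. Interval consistency gives it in exponential time, and either consistency notion of [1] gives it in doubly exponential time. The last exponential arises because the partner may hold the outsider's past experiments against an untried action.

The bounds are worst-case over payoffs, and we have not optimized the constants. They do not say that every no-regret algorithm is hard to cooperate with. The exact base in Theorem 2 is proved using the partner of Lemma 2(a), and we do not claim it for fictitious play. Finally, the upper bounds use the compatibility condition of [1], which concerns at least one player's payoff. They establish neither the two-player condition of [2] nor consistency of the outsider.

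## 8 Related Work

The SI model and the question studied here come from [1]. The follow-up [2] introduces private types and studies learning from observed play within a population.

With known payoffs, Deng, Schneider and Sivan [4] show that the Stackelberg value can be secured against no-regret learners, under a mild condition on the game. With unknown payoffs, Zhang, Ma and Mazumdar [5] show that no single strategy achieves this against all no-regret algorithms. Our partners obey a stated regret bound.

Brown, Schneider and Vodrahalli [3] introduced the simulation used in Lemma 4, including its faster version for interval regret. They also showed that accumulated history can cause an exponential slowdown. Theorems 1 and 2 raise their exponential lower bound to a doubly exponential one, and match it.

Learning commitments from best responses was studied in [6–8]. Peng et al. [7] prove an exponential query lower bound. The upper bound of Bacchiocchi et al. [8] grows as $\binom{2N}{N}$ for square games, up to polynomial factors. We borrow from this literature the ideas of hiding a small best-response region and of checking the vertices of conjectured regions.

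Sparse strategies are due to Althöfer [10] and Lipton, Markakis and Mehta [11], and are applied to commitment in [9]. The use of sign patterns to force nearly uniform play also goes back to [10]. Our sharper counts rest on Spencer-type sparsification [12, 13] and a Kashin-type embedding [15]. The expression $\Lambda$ is familiar from entropy estimates for convex hulls [20]. Cyclic polytopes were used to construct bimatrix games by von Stengel [16].

## 9 Conclusions

With private payoffs, a margin assumption and a known regret bound, one outsider can cooperate with all socially intelligent partners. We have determined the worst-case time this requires for a wide range of margins, and found that it is superexponential even for constant margins. Bounding regret on intervals saves exactly one exponential. A natural next question is which further requirement on individual agents makes the horizon polynomial.

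# Appendices

## A Proof of Lemma 1

In either role, the agent opens with $w$, and starts $L$ if its opponent opened differently. Otherwise it uses $N^2\lceil\log_2T\rceil$ stages to transmit its matrix in binary, rounded to within $1/T$. It decodes the opponent's matrix by reading action 1 as bit 0 and every other action as bit 1.

A fixed rule then selects, among the $(2/T)$-Nash equilibria of the rounded game, one that maximizes player 1's rounded payoff. The agent plays its component until its regret on some interval of this phase exceeds $T^{3/5}$. It then starts $L$.

By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/T$ the realized and expected regrets of $L$ differ by at most $T^{3/5}$ on every interval. The relevant regret of the agent is then at most
$$4+N^2\lceil\log_2T\rceil+(T^{3/5}+1)+(3r+1)+T^{3/5}.$$
This is at most $T^{2/3}$, because $N\le T^{1/4}$ and $N\ge N_0$. The agent is therefore consistent.

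Now consider self-play. Every Nash equilibrium of the true game is a $(2/T)$-equilibrium of the rounded game. The selected profile therefore pays player 1 at least its best Nash payoff minus $2/T$. It is also a $(4/T)$-equilibrium of the true game.

Apply the same inequality to the $2N$ regret coordinates and to player 1's payoff. With probability at least $1-1/T$, neither agent starts $L$, and player 1's average payoff is at least its best Nash payoff minus $T^{-1/3}$. A best Nash equilibrium for player 1 is a PONE, so the agent is SI. $\square$

## B Proof of Lemma 3

In both constructions, unused columns $j<N$ have $b_j=-4\cdot\mathbf1$. These columns never attain $f$.

### B.1 Moderate Margins

*Sign vectors.* Let $\sigma_1,\dots,\sigma_{256m}$ be independent and uniform in $\{\pm1\}^m$. Symmetrization and the contraction principle [14] give
$$\mathbb E\sup_{\|v\|_2=1}\left|\frac1{256m}\sum_i|\sigma_i\cdot v|-\mathbb E|\sigma_1\cdot v|\right|
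\le\frac4{256m}\,\mathbb E\Big\|\sum_i\sigma_i\Big\|_2\le\frac14.$$
Khintchine's inequality gives $\mathbb E|\sigma_1\cdot v|\ge\|v\|_2/2$. We can therefore fix the $\sigma_i$ so that, for all $v\in\mathbb R^m$,
$$\frac1{256m}\sum_i|\sigma_i\cdot v|\ge\frac{\|v\|_2}4\ge\lambda\|v\|_1,\qquad \lambda=\frac1{4\sqrt m}.$$

Put $u=N/m$, $g=\lfloor\log_2(u/512)\rfloor\ge1$ and $k=gm$. List, with repetitions, all vectors $(\pm\sigma_i,\dots,\pm\sigma_i)\in\{\pm1\}^k$, where the $g$ signs are chosen freely. Call them $\tau_1,\dots,\tau_n$, so that $n=2^g\cdot256m\le N/2$. Choosing the best signs and then averaging over $i$ gives
$$\max_j\tau_j\cdot v\ge\lambda\|v\|_1\qquad\text{for all }v\in\mathbb R^k.\tag{3}$$

*Known columns.* Let $q=\lfloor N/(2k)\rfloor$. Since $\sqrt u\ge4g$, we have $q\ge\sqrt u$. Set aside $k$ blocks of $q$ rows, and $n$ further rows $p_1,\dots,p_n$. For $j\le n$, let $b_j$ equal

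- $\tau_j(i)-\frac1k\sum_l\tau_j(l)$ on each row of block $i$;
- 1 on row $p_j$;
- 0 on all other rows.

For $x\in\Delta$, let $\mu_i$ be the mass of block $i$. Put $\mu=\sum_i\mu_i$ and $D=\sum_i|\mu_i-\mu/k|$. By (3), $f(x)\ge\lambda D$.

*Hidden columns.* Take a maximal subset of $\mathbb Z_q^k$ that is invariant under adding $(1,\dots,1)$, and in which distinct words agree in fewer than $k/2$ positions. If some word agreed with every chosen word in fewer than $k/2$ positions, its whole orbit could be added. At most $2^kq^{k/2}$ words agree with a given word in at least $k/2$ positions. The subset therefore has size $M\ge(q/4)^{k/2}$, and so $\ln M\ge c\,m\ln^2u$.

For a chosen word $z$, let $S_z$ consist of row $z_i$ from each block $i$. Let $d_z$ be 0 on $S_z$ and $-\lambda$ elsewhere, and put $\kappa=\lambda/16$. Then
$$\varphi_z(x)=f(x)+\lambda\big(1-x(S_z)\big).$$
Condition 1 holds with $x_z$ uniform on $S_z$. Condition 3 follows from $f\ge0$. By shift invariance, each row lies in at most $M/q$ of the sets, which gives condition 4. Row $p_j$ verifies condition 5.

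For condition 2, note that distinct words $z,z'$ differ in more than half of the blocks. These blocks have total mass at least $\mu/2-D$. None of their rows, and no row outside the blocks, belongs to $S_z\cap S_{z'}$. Hence
$$\varphi_z(x)+\varphi_{z'}(x)\ge2\lambda D+\lambda\Big(\frac\mu2-D+1-\mu\Big)\ge\frac\lambda2\ge3\kappa.\qquad\square$$

### B.2 Small Margins

Let $n$ be the largest even integer at most $N$. We construct the family on $n$ rows. If $N$ is odd, we duplicate one row, together with its membership in the sets $S_z$. This preserves all five conditions.

*Known columns.* Label $n-1$ columns by $j=n+1,\dots,2n-1$. With $\omega(t)=\prod_{i=1}^n(t-i)$, define
$$b_j(i)=-\frac1{\omega'(i)(j-i)}\in[-1,1].$$
Let $P_{x,u}$ be the polynomial of degree at most $n$ that has values $x_1,\dots,x_n$ at $1,\dots,n$ and coefficient $u$ on $t^n$. Lagrange interpolation gives
$$P_{x,u}(j)=\omega(j)\,(u-b_j\cdot x),\qquad\text{where }\omega(j)>0.\tag{4}$$

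*Hidden columns.* Arrange $1,\dots,2n-1$ on a cycle. The indices $z$ are the unions of $n/2$ disjoint pairs of neighbors, excluding the set $[n]$. Counting only those that do not use the pair $\{2n-1,1\}$ gives
$$M+1\ge\binom{3n/2-1}{n/2}\ge c\,\beta^n/\sqrt n.$$
Put $I=z\cap[n]$ and $J=z\setminus[n]$. Both sets are nonempty, because $|z|=n$, $z\ne[n]$, and there are only $n-1$ column labels. Define
$$S_z=[n]\setminus I,\qquad d_z=\frac1{|J|}\sum_{j\in J}b_j-\mathbf1_I.$$
Then
$$\varphi_z(x)=x(I)+\frac1{|J|}\sum_{j\in J}\big(f(x)-b_j\cdot x\big)\ge0.$$
By (4), equality holds exactly when $P_{x,f(x)}$ vanishes on $z$.

*Condition 1.* One of the two polynomials $\pm\prod_{i\in z}(t-i)$ is nonnegative at $1,\dots,2n-1$, since each pair contributes a factor that does not change sign on these integers. Scale it so that its values on $[n]$ sum to 1, and write it as $P_{x_z,u}$. The strategy $x_z$ is supported on $S_z$. By (4) and $J\ne\emptyset$, we have $u=f(x_z)$. Thus $\varphi_z(x_z)=0$.

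*Condition 2.* A nonzero polynomial of degree at most $n$ cannot vanish on $z\cup z'$ when $z\ne z'$. So $\varphi_z+\varphi_{z'}$ has a positive minimum on the simplex. This minimum is the value of the linear program
$$\min\{2u-(d_z+d_{z'})\cdot x:\ x\in\Delta,\ u\ge b_j\cdot x\text{ for all }j\}.$$
Multiplication by $(n!)^2(2n)!$ turns its coefficients into integers of size $\exp(O(n\ln n))$. By Cramer's rule, the value is at least $\exp(-O(n^2\ln n))$. Condition 2 therefore holds with $\kappa=\exp(-Cn^2\ln n)$.

*Condition 3* follows from $x(I)\le\varphi_z(x)$ and $\kappa\le1/16$.

*Condition 4.* With $[n]$ restored, the collection of $M+1$ sets is invariant under rotation. Each element thus lies in a fraction $n/(2n-1)>1/2$ of them. It is missed by at most $M/2$.

*Condition 5.* Given $j$, scale $(t-j)^2$ so that its values on $[n]$ form a strategy $x$. Its values at all other integers are then at least $1/(4n^3)$. By (4), $b_j\cdot x$ exceeds every other $b_l\cdot x$ by at least $1/(4n^3(2n)!)\ge\kappa$. Also $\varphi_z(x)\ge x(I)\ge1/(4n^3)\ge2\kappa$. $\square$

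## C Proof of Lemma 4

The outsider plays in phases, using a fixed mixed strategy within each. Write $x_t$ for its strategy at stage $t$. We take $T$ at least as large as the claimed bound on the horizon, with $C$ large. This suffices for the probability estimates below.

**Step 1: fictitious play has low regret when there are few phases.** We claim that, with at most $P$ phases,
$$R^{\rm ext}_2(h_T)\le R^{\rm sto}_2(h_T)+8PT^{4/5}\tag{5}$$
with probability at least $1-1/T$.

Put $\nu=T^{3/5}$ and $\ell=\lceil T^{4/5}\rceil$. Let $U_t(j)=\sum_{i\le t}x_i\cdot B_j$ and $m_t=\max_jU_t(j)$, with $m_t=0$ for $t\le0$. By the maximal Azuma–Hoeffding inequality, the following both hold with probability at least $1-1/T$:

- Each column's cumulative payoff stays within $\nu$ of $U_t(j)$.
- The fictitious-play benchmark earns at least the sum of its conditional expected payoffs, minus $\nu$.

On this event, each column $j$ used by the benchmark at stage $t+1$ satisfies $U_t(j)\ge m_t-2\nu$. If stages $t-\ell+1,\dots,t+1$ lie in one phase, then
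$$\ell\,x_{t+1}\cdot B_j=U_t(j)-U_{t-\ell}(j)\ge m_t-m_{t-\ell}-2\nu.$$
This covers all but $P\ell$ values of $t\in\{0,\dots,T-1\}$. Each of the terms $(m_t-m_{t-\ell})/\ell$ is at most 1, and together they sum to at least $m_T-\ell$. The benchmark's external regret is therefore at most
$$2\nu+(P+1)\ell+2\nu T/\ell\le8PT^{4/5},$$
which proves (5).

**Step 2: the partner's regret is small at all times.** Suppose that the outsider has at most $Q+1$ phases and that the partner is stochastically consistent. Let $p$ be the probability that the partner's external regret ever exceeds $R_0=10(Q+2)T^{4/5}$.

Consider an auxiliary opponent that follows the outsider until this happens, and then samples independently from its empirical distribution at that time. The column attaining the regret is a best response to this distribution. The regret for that column is therefore a submartingale from then on. By Azuma–Hoeffding, with conditional probability at least $1/2$ it ends above $R_0-2\sqrt T$.

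On the other hand, consistency and (5) show that, with probability at least $1-2/T$, the final external regret is at most
$$T^{2/3}+8(Q+2)T^{4/5}\le R_0-2\sqrt T.$$
Hence $p\le4/T$.

**Step 3: answering queries.** Let $k_t$ be a best response to $x_t$, fixed within each phase. The quantity $B(a_t,k_t)-B(a_t,j_t)$, minus the gap of $j_t$ at $x_t$, is a bounded martingale difference. With probability at least $1-1/T$, its partial sums all have absolute value at most $T^{4/5}$.

Put $R=11(Q+2)T^{4/5}$. In a phase that starts after $t_0$ stages, the regret for $k_t$ starts at $-t_0$ or above. With probability at least $1-5/T$, every phase therefore satisfies
$$\sum_{t\text{ in the phase}}(\text{gap of }j_t\text{ at }x_t)\le t_0+R.\tag{6}$$

To answer a query $x$, the outsider plays $x$ for $\lceil N(t_0+R)/\xi\rceil$ stages and returns the most frequent column. By (6), this is a $\xi$-response. Each query multiplies $t_0+R$ by at most $3N/\xi$. If $\ln T\ge C(Q+1)\ln(3N/\xi)$, the queries finish with $t_0+R\le\xi T/400$. The outsider then plays $\hat x$ until the end. If the procedure has no output after $Q$ queries, it plays an arbitrary fixed strategy instead.

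By (6), the last phase contains at most $T/400$ stages at which the partner does not play $j$. One more application of Azuma–Hoeffding shows that, with probability at least $1-6/T\ge7/8$, the outsider's average payoff is at least
$$\hat x\cdot A_j-\frac1{100}\ge v^*-\frac1{16}.$$
A PONE exists and pays the outsider at most $v^*$, so the outsider cooperates.

For an interval consistent partner, Steps 1 and 2 are unnecessary, and (6) holds with right-hand side $3T^{4/5}$. Each query then takes $\lceil3NT^{4/5}/\xi\rceil$ stages. The same conclusion follows once $T\ge(C(Q+1)N/\xi)^5$. $\square$

## D Proof of Lemma 5

Put $\eta=\gamma/384$, $\xi_0=\eta\gamma/(8N)$ and $\xi=\xi_0/(6N^4)$.

**Certifying a commitment.** Given $x$, obtain $\xi_0$-responses at the $N$ points $x^i=(1-\eta)x+\eta e_i$. If all of them equal $j$, call $(\hat x,j)$ *certified*, where $\hat x$ is the average of the $x^i$. We claim that $j$ then wins by $\xi_0$ at $\hat x$.

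Fix $l\ne j$ and put $g=B_j-B_l$, so that $g\cdot x^i\ge-\xi_0$ for all $i$. Suppose that $g\cdot\hat x\le\xi_0$. Then $|g\cdot x^i|\le2N\xi_0$ for all $i$. Since $x=\sum_ix_ix^i$, we also have $|g\cdot x|\le2N\xi_0$. It follows that
$$\|g\|_\infty\le4N\xi_0/\eta=\gamma/2.$$
By the margin assumption, neither $j$ nor $l$ is then a best response anywhere. Taking $l$ to be a best response to $\hat x$ would give a contradiction, so $j$ is the best response to $\hat x$. The supposition therefore fails for every $l$, which proves the claim.

Conversely, suppose that $j$ wins by $3\eta$ at $x$. Then it wins by at least $\eta>\xi_0$ at each $x^i$, so certification succeeds.

**Sufficient candidate sets.** Let $(x^*,j)$ attain $v^*$, and let $j$ win by $\gamma$ at $x'$. Put $x^\circ=\frac{63}{64}x^*+\frac1{64}x'$. Then $j$ wins by $\gamma/64$ at $x^\circ$, and $x^\circ\cdot A_j\ge v^*-1/64$. Suppose that a finite set $\mathcal D\subseteq\Delta$ contains an $x$ with
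$$|(x-x^\circ)\cdot A_j|\le\frac\gamma{256},\qquad|(x-x^\circ)\cdot B_l|\le\frac\gamma{256}\quad\text{for all }l.\tag{7}$$
Then $j$ wins by $\gamma/128=3\eta$ at $x$. The resulting certified pair pays the outsider at least
$$v^*-\frac1{64}-\frac1{256}-\frac1{384}\ge v^*-\frac1{32}.$$
It thus suffices to test every point of $\mathcal D$ and output the certified pair that is best for the outsider.

**Proof of (a).** We learn a matrix $\hat B$ whose best responses are $\xi_0$-responses for $B$ everywhere. Certification can then be run on a $(\gamma/256)$-net of $\Delta$ in $\ell_1$, without further queries.

Let $d=N^2$ and $\tau=5d^2\xi$. Maintain a convex body $K$ of matrices, initially $[0,1]^d$, with centroid $\hat B$. In one pass, consider each column $j$ and each vertex $x$ of its best-response region under $\hat B$. Query $x$, receive $l$, and define the linear function
$$F(B')=x\cdot(B'_l-B'_j).$$
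If $\max_KF>\tau$, replace $K$ by $K\cap\{F\ge-2\xi\}$ and begin a new pass.

We always have $F(B)\ge-\xi$. Hence $K$ retains all matrices of the unit cube that are within $\xi/2$ of $B$ in every entry. Its volume stays at least $(\xi/2)^d$.

Suppose that a pass ends without a cut. Then every column has true gap at most $\tau+\xi\le\xi_0$ at the vertices of its region. The gap is convex in $x$, so the bound holds throughout the region, as required.

To count cuts, we use two facts about a convex body $K\subset\mathbb R^d$ with centroid $\hat B$:

- Each closed halfspace containing $\hat B$ holds at least $1/e$ of the volume [18].
- $\hat B-K\subseteq d(K-\hat B)$, by the Minkowski–Radon inequality.

At a cut, $F(\hat B)\le0$ and $\max_KF>\tau$. The second fact gives a point $B'\in K$ with $F(B')\le-\tau/d$. Shrink $K\cap\{F\le0\}$ towards $B'$ by the factor $1-1/(2d)$. On the image, $F\le-\tau/(2d^2)<-2\xi$, so the image is removed. Its volume is at least $\operatorname{vol}(K)/(2e)>\operatorname{vol}(K)/6$. There are therefore at most $6d\ln(2/\xi)$ cuts.

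The vertices examined in a pass are projections of vertices of
$$\{(x,u):x\in\Delta,\ \max_jx\cdot\hat B_j\le u\le2\}.$$
This polytope has dimension $N$ and at most $2N+1$ facets. By the upper bound theorem [17], it has at most
$$2\binom{2N+1-\lceil N/2\rceil}{\lfloor N/2\rfloor}=O(\beta^N)$$
vertices. Each is examined at most $N$ times per pass, which proves (a).

**Proof of (b).** We use the following consequence of Spencer's theorem [12, 13]. If $1\le k\le n$, every point in the convex hull of a finite set $V\subset[-1,1]^n$ is within $C\sqrt{\ln(2n/k)/k}$, in $\ell_\infty$, of an average of $k$ elements of $V$, with repetition allowed.

Let $k=\lceil C's\ln(eN/s)\rceil$ for a sufficiently large constant $C'$. If $k>N$, then $\Lambda\ge cN$. Since $\gamma\ge2^{-N}$, part (a) then gives $\ln Q=O(N)=O(\Lambda)$.

Otherwise $s=\gamma^{-2}$. Let $\mathcal D$ consist of all averages of $k$ pure strategies. Apply the stated result with $n=N+1$ to the rows of the matrix $(B\mid A_j)$. For large $C'$ the error is at most $\gamma/256$, so $\mathcal D$ contains a point satisfying (7). Testing all of $\mathcal D$ takes
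$$Q=N\binom{N+k-1}{k}\le N\Big(\frac{2eN}{k}\Big)^k\le\exp(C\Lambda)$$
queries. $\square$
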